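# How Many Ordinary Chance Constraints Make a Distributionally Robust One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint that is robust over a Kullback–Leibler ball is known to be an ordinary chance constraint with a revised level. We ask whether the same holds for ambiguity sets defined through moments and, if not, how many ordinary chance constraints are needed. We consider constraints that are convex in a random vector $\xi\in\mathbb R^k$ with unrestricted support, at risk level at most $1/2$. The replacing distributions and levels are arbitrary, but may not depend on the constraint function. For the mean-absolute deviation set, one constraint is exact. For given mean and nonsingular covariance, no finite system is exact when $k\ge2$. If the risk level may be tightened by a factor $\lambda\ge2$, the latter set exhibits a sharp threshold for large $k$. One constraint suffices for $\lambda\ge(1+\epsilon)k/(2\ln k)$, whereas for $\lambda\le(1-\epsilon)k/(2\ln k)$ the least number is $\exp(\Theta_\epsilon(k^2/\lambda))$. For joint linear constraints with $m$ rows and $n=\min\{k,m\}$ large, the threshold has order $n/\ln n$, and $\exp(\Omega(\sqrt n))$ constraints are needed below it.

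**Key words.** Distributionally robust chance constraint, revised confidence level, moment ambiguity set, sharp threshold, transport inequality

## 1 Introduction

We are concerned with the distributionally robust chance constraint

$$v(x):=\inf_{P\in\mathcal P}P(g(x,\xi)\le0)\ge1-\beta, \tag{1.1}$$

where $x$ is a decision vector, $\xi$ is a random vector in $\mathbb R^k$, $\mathcal P$ is an ambiguity set and $\beta\in(0,1/2]$. The vector-valued function $g$ is continuous, and its components are convex in $\xi$.

Guo, Xu and Zhang [7] analyse the stability of programs with this constraint. Their case studies include the mean-absolute deviation set, the mean-variance set and the Kullback–Leibler ball. For the last of these, (1.1) is equivalent to an ordinary chance constraint under the nominal distribution with a revised level [10, 11], so stability follows from the theory of ordinary chance constraints. For the two moment sets they work with total variation bounds and duality instead.

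This difference suggests a question. Can a moment-robust constraint also be replaced by ordinary ones,

$$P_j(g(x,\xi)\le0)\ge1-\beta_j,\qquad j=1,\dots,M, \tag{1.2}$$

with $P_j$ and $\beta_j$ independent of $g$ and $x$? If so, how large must $M$ be? We do not require $P_j\in\mathcal P$. We also allow a loss factor $\lambda\ge1$: system (1.2) must imply (1.1), and must be implied by (1.1) with $\beta/\lambda$ in place of $\beta$.

Exact replacements with $M=1$ are known for $\phi$-divergence balls [11] and for bounded likelihood ratios [14]; see [9] for a comparison. Under mean-variance ambiguity, a single linear inequality yields a Gaussian chance constraint with a revised level [3, 6]. For joint constraints, the literature on moment sets has pursued a different aim. It evaluates or approximates the worst case for a given $g$, through generalized Chebyshev inequalities and conic programming [8, 12, 21, 22]. Under mean-absolute deviation information, univariate tail bounds are known in closed form [16], and with independent components one distribution is worst for all convex expectations [15]. We know of no earlier exact replacement of joint convex constraints over either moment set, and of no lower bound on $M$.

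Our results are the following. They all assume that the support of $\xi$ is unrestricted, and those on the mean-variance set assume a nonsingular covariance.

- **Mean-absolute deviation: one constraint is exact.** Constraint (1.1) is an ordinary chance constraint with risk level $\beta/(2k)$ under an explicit Pareto distribution on the coordinate axes through the mean (Theorem 3.1). As a result, $v$ is continuous wherever the Slater condition holds in $\xi$ (Corollary 3.1).

- **Mean-variance: a sharp threshold.** No finite system is exact when $k\ge2$ (Theorem 5.1). For fixed $\epsilon\in(0,1)$ and large $k$, one constraint suffices if $\lambda\ge(1+\epsilon)k/(2\ln k)$. If $2\le\lambda\le(1-\epsilon)k/(2\ln k)$, the logarithm of the least possible $M$ has exact order $k^2/\lambda$ (Theorem 5.2).

- **Mean-variance with joint linear constraints.** Suppose that the system only has to work for $m$ linear inequalities, and that $n=\min\{k,m\}$ is large. One constraint achieves $\lambda=(1+o(1))n/(2\ln n)$. For $\lambda\le cn/\ln n$, one needs $\ln M\ge cn/\sqrt{\lambda\ln n}$, where $c>0$ is an absolute constant (Theorem 5.3).

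Since the $P_j$ are arbitrary, the lower bounds cannot rely on their moments or tails. We use Gaussian transport to turn a random set that violates a given constraint into a random set that is feasible for the robust constraint. Every point is at least as likely to lie outside the second set as outside the first, which contradicts Fubini's theorem. This last step is the trading argument from weighted voting games, where the analogue of $M$ is the dimension of the game [19]. Numerical constants have not been optimized.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $H^c$ for the complement of $H$, and $a_\pm=\max\{\pm a,0\}$. The vector $\theta$ is always uniform on the unit sphere of $\mathbb R^k$. The variable $T\ge1$ satisfies $\Pr(T>s)=s^{-2}$ for $s\ge1$. Both are independent of all other random objects.

## 2 Preliminaries

### 2.1 Gauges

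Let $H$ be a closed convex set containing $0$, with polar $H^\circ$. Its gauge

$$\gamma_H(z):=\inf\{s>0:z\in sH\}=\sup_{f\in H^\circ}f^Tz\in[0,\infty]$$

is sublinear and lower semicontinuous, and $H=\{\gamma_H\le1\}$. Hence

$$\Pr(Tz\notin H)=\min\{1,\gamma_H(z)^2\},\qquad \Pr(T^2z\notin H)=\min\{1,\gamma_H(z)\}. \tag{2.1}$$

For $Y\succeq0$ we put $E_Y:=\{z:z^TYz\le1\}$.

### 2.2 Sparsification and Gaussian estimates

Let $\mathbb G$ be the law of a $p\times k$ matrix with independent $N(0,1/k)$ entries. The rows of a matrix $G$, viewed as column vectors, are denoted by $G_i$. We use three known facts.

**(F1)** (Batson, Spielman and Srivastava [2].) Let $y_1,\dots,y_N\in\mathbb R^q$ and $S=\sum y_iy_i^T$. There are weights $s_i\ge0$, at most $441q$ of them nonzero, with $S\preceq\sum s_iy_iy_i^T\preceq1.21\,S$.

**(F2)** (Talagrand [18].) If $\mathbb G(\mathcal R)>0$, there is a coupling of $G\sim\mathbb G(\cdot\,|\,\mathcal R)$ and $G'\sim\mathbb G$ with $\mathbb E\|G-G'\|_F^2\le\frac2k\ln(1/\mathbb G(\mathcal R))$.

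**(F3)** (Gaussian tail bounds; see [4].) If $G\sim\mathbb G$, $s>0$ and $z\ne0$, then

$$\Pr(\|G\|>\sqrt{p/k}+1+s)\le e^{-ks^2/2},\quad \Pr(\|G_i\|>2)\le e^{-k/2},\quad \Pr(|G_i^Tz|>s)\le e^{-ks^2/(2\|z\|^2)}.$$

The device of coupling a conditioned law with the original one, used in the next lemma, goes back to Marton [13].

**Lemma 2.1 (Coupling)** *Let $20p\le e^{k/2}$ and $\delta>0$, and let $\mathcal R$ be a Borel set with $\mathbb G(\mathcal R)\ge e^{-k\delta/40}$. There are random matrices $G,G'$ such that, with $\Delta:=G-G'$,*

*(i) almost surely $G\in\mathcal R$, $\|\Delta\|_F^2\le\delta$, and $\|G_i'\|\le2$ for all $i$;*

*(ii) $\Pr(G'\in\mathcal A)\le\frac{10}9\mathbb G(\mathcal A)$ for every Borel set $\mathcal A$.*

**Proof.** The coupling in (F2) has $\mathbb E\|\Delta\|_F^2\le\delta/20$. By Markov's inequality and (F3), the event in (i) has probability at least $9/10$. Condition on this event. ■

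**Lemma 2.2 (Random slab)** *If $k\ge2$ and $\|z\|^2\ge2$, then $\Pr(|\theta^Tz|>1)\ge\frac13e^{-4k/\|z\|^2}$.*

**Proof.** Put $h=1/\|z\|$. The variable $(h\,\theta^Tz)^2$ is distributed as $Z^2/(Z^2+S)$, where $Z\sim N(0,1)$ and $S\sim\chi^2_{k-1}$ are independent. Since $h^2\le1/2$, this ratio exceeds $h^2$ whenever $S\le2k$ and $Z^2>4kh^2$. The first event has probability at least $1/2$. For the second, the inequality $(a+s)^2\le2a^2+2s^2$ in the Gaussian integral gives $\Pr(|Z|>a)\ge e^{-a^2}/\sqrt2$ for $a\ge0$. ■

### 2.3 Problem setup

Constraint (1.1) depends on $g$ and $x$ only through $H(x):=\{\xi:g(x,\xi)\le0\}$. Let $\mathcal C_\infty$ be the class of closed convex subsets of $\mathbb R^k$, and let $\mathcal C_m$ be the class of solution sets of at most $m$ linear inequalities. Define the *robust risk*

$$\rho(H):=\sup_{P\in\mathcal P}P(H^c),$$

so that $v(x)=1-\rho(H(x))$.

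**Definition 2.1 (Reduction)** *Let $\lambda\ge1$ and $1\le m\le\infty$. Probability measures $P_1,\dots,P_M$ on $\mathbb R^k$ and levels $\beta_1,\dots,\beta_M\in[0,1]$, with $M\ge1$, form a $\lambda$-reduction on $\mathcal C_m$ if, for every $H\in\mathcal C_m$,*

$$\rho(H)\le\beta/\lambda\ \Longrightarrow\ P_j(H^c)\le\beta_j\ \text{ for all }j\ \Longrightarrow\ \rho(H)\le\beta .$$

*We write $M_m(\lambda)$ for the least such $M$, and $M_m(\lambda)=\infty$ if there is none.*

## 3 The mean-absolute deviation ambiguity set

In this section,

$$\mathcal P=\{P:\ \mathbb E_P[\xi]=\mu,\ \ \mathbb E_P|\xi_j-\mu_j|\le d_j,\ j=1,\dots,k\},\qquad d_j>0.$$

Let $\mathcal Z$ consist of the $2k$ vectors $\pm d_je_j/2$. Let $P_0$ be the law of $\mu+T^2\zeta$, where $\zeta$ is uniform on $\mathcal Z$.

**Theorem 3.1 (Exact reduction to one constraint)** *For every closed convex set $H$,*

$$\rho(H)=\min\{1,\,2k\,P_0(H^c)\}.$$

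*Thus (1.1) is equivalent to $P_0(g(x,\xi)\le0)\ge1-\beta/(2k)$, and $M_\infty(1)=1$.*

**Proof.** Translate so that $\mu=0$. Suppose first that $0\notin H$. The point mass at $0$ gives $\rho(H)=1$. Also, $H$ misses at least one half of each axis, so $P_0(H^c)\ge1/2$ and the formula holds.

Now let $0\in H$ and $a:=\sum_{\zeta\in\mathcal Z}\gamma_H(\zeta)$. By (2.1), $\min\{1,2kP_0(H^c)\}=\min\{1,a\}$. Every $P\in\mathcal P$ has $\mathbb E_P(\xi_j)_\pm\le d_j/2$, so sublinearity gives

$$P(H^c)\le\mathbb E_P\gamma_H(\xi)\le a.$$

Conversely, take numbers $p_\zeta>0$ with sum less than $1$. Put mass $p_\zeta$ at $\zeta/p_\zeta$, and the remaining mass at $0$. This distribution lies in $\mathcal P$, and $\zeta/p_\zeta\notin H$ whenever $p_\zeta<\gamma_H(\zeta)$. Choosing $p_\zeta$ below $\gamma_H(\zeta)$ when the latter is positive, and arbitrarily small otherwise, we obtain $\rho(H)\ge\min\{1,a\}$. ■

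The distribution $P_0$ has no mean, so it lies outside $\mathcal P$. It is concentrated on $2k$ rays, which makes the continuity of $v$ easy to check. In [7, Remarks 5.1 and 5.2], continuity for this ambiguity set is discussed only for linear $g$ and under additional regularity conditions.

**Corollary 3.1 (Continuity of the robust probability function)** *If $g(\bar x,\bar\xi)<0$ for some $\bar\xi$, then $v$ is continuous at $\bar x$.*

**Proof.** Let $h=\max_ig_i$. Suppose that $h(\bar x,\mu)<0$. By convexity, $h(\bar x,\cdot)$ has at most one zero on each ray from $\mu$. Hence $P_0(h(\bar x,\xi)=0)=0$, and dominated convergence shows that $P_0(H(\cdot))$ is continuous at $\bar x$.

Otherwise, the existence of $\bar\xi$ forces $\mu\notin\operatorname{int}H(\bar x)$. Then $H(\bar x)$ misses one of the $2k$ open rays, so $v(\bar x)=0$. By Theorem 3.1 and Fatou's lemma, $v$ is upper semicontinuous. Since $v\ge0$, it is continuous at $\bar x$. ■

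**Remark 3.1** For $k=1$, $\mu=0$ and $H=[-1,1]$, Theorem 3.1 gives $v=(1-d_1)_+$, whereas program (5.54) of [7] has value $1$. The derivation of that program treats the unsafe set as the intersection of the violating half-spaces. This is valid for one row but not for several.

## 4 Reductions for the mean-variance ambiguity set

From now on, $\mathcal P$ consists of all distributions with mean $\mu$ and covariance $\Sigma\succ0$. After an affine change of variables, $\mu=0$ and $\Sigma=I$.

### 4.1 The robust risk in terms of the gauge

For a closed convex set $H$ containing $0$, define

$$\pi(H):=\sup\{\mathbb E\gamma_H(\zeta)^2:\ \mathbb E\zeta\zeta^T\preceq I\}=\sup\Big\{\sum_i\gamma_H(v_i)^2:\ V=[v_1,\dots,v_s],\ \|V\|\le1,\ s\ge1\Big\}.$$

The second supremum corresponds to finitely valued $\zeta$. It equals the first by conditioning $\zeta$ on finer and finer finite partitions and applying Fatou's lemma. Put $\pi(H)=\infty$ if $0\notin H$. For a symmetric convex body, $\pi(H)$ is the square of a 2-summing norm. The definition gives

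$$\pi(H\cap H')\le\pi(H)+\pi(H'),\quad \pi(\{a^Tz\le1\})\le\|a\|^2,\quad \pi(E_Y)\le\operatorname{tr}Y,\quad \pi(sH)=s^{-2}\pi(H). \tag{4.1}$$

The next lemma is a form of the multivariate Chebyshev inequality [12, 21].

**Lemma 4.1** *Every closed convex set $H$ satisfies $\pi(H)/(1+\pi(H))\le\rho(H)\le\pi(H)$, where $\infty/\infty=1$. If $H=-H$, then $\rho(H)=\min\{1,\pi(H)\}$.*

**Proof.** The upper bound is Markov's inequality. For the lower bounds, let $\nu$ be a measure of mass less than $1$ whose moment matrix $\int(1,z)(1,z)^Td\nu$ is at most $I$. The difference of the two matrices is a positive multiple of the moment matrix of a possibly degenerate normal law. Thus $\nu\le P$ for some $P\in\mathcal P$. Multiples of the point mass at $0$ settle the case $0\notin H$.

Let $0\in H$. Take $\|V\|\le1$ and numbers $0<w_i<\gamma_H(v_i)$, omitting columns of zero gauge. Then $v_i/w_i\notin H$, and $W=\sum w_i^2$ can be any positive number below $\pi(H)$. For $a\in\mathbb R$ and $y\in\mathbb R^k$,

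$$\sum_i(aw_i+y^Tv_i)^2\le(|a|\sqrt W+\|y\|)^2\le(1+W)(a^2+\|y\|^2).$$

So we may put mass $w_i^2/(1+W)$ at each $v_i/w_i$, which gives $\rho(H)\ge W/(1+W)$. If $H=-H$ and $W<1$, put mass $w_i^2/2$ at each of $\pm v_i/w_i$ instead. This gives $\rho(H)\ge W$. ■

For $\lambda\ge2$, set $\tau:=\beta/(\lambda-\beta)$. Then $\tau\le4\beta/(3\lambda)\le1/3$, and Lemma 4.1 gives

$$\rho(H)\le\beta/\lambda\ \Longrightarrow\ \pi(H)\le\tau. \tag{4.2}$$

### 4.2 A single constraint

We compare $\pi(H)$ with a Gaussian average, using the greedy selection of Dvoretzky and Rogers [5]. The order $n/\ln n$ is classical for symmetric bodies, and sharp Gaussian bounds are known for bodies in John position [1, 17]. We need the leading constant without either assumption.

**Lemma 4.2** *There are numbers $K_n=(1+o(1))\,n/(2\ln n)$, defined for large $n$, with the following property. If $0\in H$ and $H^\circ$ is a bounded subset of an $n$-dimensional subspace $U$, then $\pi(H)\le K_n\,\mathbb E\gamma_H(Z)^2$, where $Z\sim N(0,I)$.*

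**Proof.** Write $\gamma=\gamma_H$, $\ell^2=\mathbb E\gamma(Z)^2$ and $r=\lceil n/\ln^2n\rceil$. For $j=1,\dots,r$, let $u_j$ maximize $\gamma$ over the unit vectors of $U$ orthogonal to $u_1,\dots,u_{j-1}$. Put $b_j=\gamma(u_j)$, and choose $f_j\in H^\circ$ with $f_j^Tu_j=b_j$. The $b_j$ are nonincreasing and $b_1=\max_{f\in H^\circ}\|f\|$. Therefore

$$\ell^2\ge\mathbb E(f_1^TZ)_+^2=b_1^2/2.$$

The value $\gamma(z)$ depends only on the projection of $z$ onto $U$. Split this projection into its part in the span of $u_1,\dots,u_r$ and the remainder. Sublinearity and Minkowski's inequality give

$$\sqrt{\pi(H)}\le b_1\sqrt r+b_r\sqrt n.$$

Let $J$ be the index that maximizes $u_j^TZ$ over $j\le r$, and let $a_r=\mathbb E\,u_J^TZ$. By symmetry, $\sum_{i\le r}u_i^TZ$ has conditional mean zero given $J$. Hence

$$\mathbb E[Z\mid J=j]=a_r\Big(u_j-\frac1{r-1}\sum_{i\ne j}u_i\Big).$$

It follows that $\ell\ge\mathbb E f_J^TZ\ge a_r(b_r-b_1/\sqrt{r-1})$. Combining the estimates,

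$$\sqrt{\pi(H)}\le\ell\Big(\sqrt{2r}+\frac{\sqrt n}{a_r}+\sqrt{\frac{2n}{r-1}}\Big).$$

Since $a_r\sim\sqrt{2\ln n}$, the square of the bracket is $(1+o(1))\,n/(2\ln n)$. ■

**Theorem 4.1 (Reduction to one constraint)** *For every $\epsilon>0$ there is $n_0$ with the following property. Let $1\le m\le\infty$, $n=\min\{k,m\}\ge n_0$ and $\lambda\ge(1+\epsilon)n/(2\ln n)$. Then the law $P_1$ of $T\theta$, with level $\tau/k$, is a $\lambda$-reduction on $\mathcal C_m$.*

**Proof.** Choose $n_0$ so that $\lambda\ge\max\{2,K_n+1\}$. If $\rho(H)\le\beta/\lambda$, then (2.1) and (4.2) give

$$P_1(H^c)\le\mathbb E\gamma_H(\theta)^2\le\pi(H)/k\le\tau/k.$$

Conversely, suppose that $P_1(H^c)\le\tau/k$, and note that $\tau/k<1/(2k)$. Then $0\in H$, since otherwise the symmetry of $P_1$ gives $P_1(H^c)\ge1/2$. Moreover, $H^\circ$ contains no unit vector $f$, since otherwise $P_1(H^c)\ge\mathbb E(f^T\theta)_+^2=1/(2k)$. Thus $\gamma_H\le1$ on the unit sphere, and

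$$\mathbb E\gamma_H(Z)^2=k\,\mathbb E\gamma_H(\theta)^2=kP_1(H^c)\le\tau.$$

For $H\in\mathcal C_m$, the polar lies in an $n$-dimensional subspace. Lemmas 4.1 and 4.2 now give $\rho(H)\le K_n\tau\le\beta$. ■

### 4.3 Several constraints

Tomczak-Jaegermann [20] showed that few vectors suffice to compute a 2-summing norm up to a constant factor. We obtain the version that we need from (F1).

**Proposition 4.1 (Reduction below the threshold)** *If $2\le\lambda\le k$, then $\ln M_\infty(\lambda)\le6000\,k^2/\lambda$.*

**Proof.** Put $N=441(k+1)$ and $s=\lceil2N/\lambda\rceil\le N$. Let $\mathcal B$ be the unit ball of $k\times s$ matrices in the operator norm. Take a $\frac1{11}$-net $\mathcal N\subset\mathcal B$ with at most $23^{ks}$ elements. Comparing support functions shows that $\frac{10}{11}\mathcal B\subset\operatorname{conv}\mathcal N$.

Let $0\in H$, and write $\Psi(V)=\sum_i\gamma_H(v_i)^2$. Take $v_i$, $w_i$ and $W$ as in the proof of Lemma 4.1, and apply (F1) to the vectors $(w_i,v_i)$. The nonzero vectors $\sqrt{s_i}\,v_i/1.1$ form a matrix with at most $N$ columns, norm at most $1$, and $\Psi\ge W/1.21$. Pad it to $N$ columns with zeros, and keep the $s$ columns of largest gauge. We obtain $V\in\mathcal B$ with $\Psi(V)\ge sW/(1.21N)$. Since $\Psi$ is convex and homogeneous of degree two, and $1.21^2<3/2$,

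$$\max_{V\in\mathcal N}\Psi(V)\le\pi(H)\le\frac{3N}{2s}\max_{V\in\mathcal N}\Psi(V). \tag{4.3}$$

For $V\in\mathcal N$, let $P_V$ be the equal mixture of the point mass at $0$ and the laws of $Tv_1,\dots,Tv_s$. Since $\tau<1$, (2.1) shows that $P_V(H^c)\le\tau/(s+1)$ holds exactly when $0\in H$ and $\Psi(V)\le\tau$.

By (4.2) and (4.3), all these constraints hold if $\rho(H)\le\beta/\lambda$. If they all hold, then $\rho(H)\le3N\tau/(2s)\le\beta$. Finally, $ks\ln23\le6000\,k^2/\lambda$. ■

## 5 Lower bounds for the mean-variance ambiguity set

We first normalize a reduction. Let $(P_j,\beta_j)_{j\le M}$ be a $\lambda$-reduction on $\mathcal C_m$, and let $A>0$. Set $\sigma=\sqrt{A\lambda/\beta}$ and $Q_j(H):=P_j(\sigma H)$. We say that the $j$th constraint *accepts* $H$ if $Q_j(H^c)\le\beta_j$, and *rejects* it otherwise.

Since $\pi(\sigma H)=\beta\pi(H)/(A\lambda)$ and $\beta\le1/2$, Lemma 4.1 has two consequences for $H\in\mathcal C_m$.

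- **(a)** If $\pi(H)\le A$, every constraint accepts $H$.
- **(b)** If $\pi(H)>2A\lambda$, or if $H=-H$ and $\pi(H)>A\lambda$, some constraint rejects $H$.

### 5.1 Exact reductions

**Theorem 5.1 (No finite system is exact)** *If $k\ge2$, then $M_\infty(1)=\infty$.*

**Proof.** Suppose that a $1$-reduction with $M$ constraints exists, and take $A=1$. The ball $B=E_{I/k}$ is accepted by every constraint. For an orthogonal matrix $U$ with columns $u_i$, consider the cube

$$C_U=\{z:\|U^Tz\|_\infty\le\sqrt k\}.$$

Its boundary meets $B$ in $S_U=\{\pm\sqrt k\,u_i\}$. Taking $V=U$ shows that $\pi(C_U)\ge1$. By (b) and finiteness of the system, a single constraint rejects all the nested cubes $sC_U$ with $0<s<1$.

Draw $M+1$ independent uniformly distributed orthogonal matrices. Almost surely their sets $S_U$ are disjoint and contain no atom of any $Q_j$. Two of the matrices, say $U$ and $U'$, have the same rejecting constraint $(Q,\alpha)$. Thus

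$$Q(sC_U)<1-\alpha\le Q(B)\qquad(0<s<1). \tag{5.1}$$

Let $s\uparrow1$. Since $B\setminus S_U\subset\operatorname{int}C_U$ and $Q(S_U)=0$, we get $Q(B)=1-\alpha$ and $Q(\operatorname{int}C_U\setminus B)=0$. The same holds for $U'$. Hence $O=\operatorname{int}C_U\cup\operatorname{int}C_{U'}$ is an open neighbourhood of $B$ with $Q(O\setminus B)=0$.

By (5.1), $Q(B\setminus sC_U)>0$ for every $s<1$. So some point $\sqrt k\,u\in S_U$ lies in the support of $Q$ restricted to $B$. Let $Y=(1-\eta)I/k+\eta uu^T$, which has trace $1$. For small $\eta>0$ we have $E_Y\subset O$, and $\sqrt k\,u\notin E_Y$ because $k\ge2$. Therefore

$$Q(E_Y)=Q(E_Y\cap B)<Q(B)=1-\alpha,$$

which contradicts (a). ■

### 5.2 The threshold for convex constraints

The remaining proofs use the following observation. Suppose that random sets $K$ and $F$ satisfy

$$\Pr(z\notin K)\le\Pr(z\notin F)\qquad\text{for every }z\in\mathbb R^k. \tag{5.2}$$

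By Fubini's theorem, $\mathbb E\,Q(K^c)\le\mathbb E\,Q(F^c)$ for every probability measure $Q$. So no chance constraint can reject $K$ almost surely and accept $F$ almost surely.

**Proposition 5.1 (One constraint rejects few random polytopes)** *Let $k\ge2$, $0<\eta\le1/8$, $20p\le e^{k/2}$, and let $t>0$ satisfy*

$$(1-6\eta)t^2\ge2\ln(7p)+8/\eta. \tag{5.3}$$

*Let $Q$ be a probability measure with $Q(E_Y^c)\le\alpha$ for all $Y\succeq0$ of trace at most $1$. For a $p\times k$ matrix $G$, put $K_G=\{z:\|Gz\|_\infty\le t\}$. Then*

$$\mathbb G\{G:Q(K_G^c)>\alpha\}<\exp(-\eta^3kt^2/40).$$

**Proof.** Suppose not. Apply Lemma 2.1 to this set of matrices with $\delta=\eta^3t^2$, so that $Q(K_G^c)>\alpha$ almost surely. Define

$$Y=\frac{\Delta^T\Delta}{\eta^2t^2},\qquad Y'=\frac{1-4\eta}{k}I+2\,\mathbb EY+Y+\eta\,\theta\theta^T.$$

Then $\operatorname{tr}Y\le\eta$, and hence $\operatorname{tr}Y'\le1$. It suffices to verify (5.2) with $K=K_G$ and $F=E_{Y'}$. Fix $z$.

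*Step 1.* If $\|z\|^2>k/(1-4\eta)$ or $z^T(\mathbb EY)z>1/2$, then $z\notin F$ surely, and (5.2) holds. Assume that neither is the case, and put

$$a=\Pr(z^TYz>1),\qquad b=\Pr(\|G'z\|_\infty>(1-\eta)t),\qquad s=\Pr(\eta(\theta^Tz)^2>1).$$

Markov's inequality gives $a\le1/2$. Since $z^TYz\le1$ implies $\|\Delta z\|_\infty\le\eta t$, we have $\Pr(z\notin K)\le a+b$. By independence of $\theta$,

$$\Pr(z\notin F)\ge a+(1-a)s\ge a+s/2.$$

It remains to show that $b\le s/2$.

*Step 2.* If $\|z\|\le(1-\eta)t/2$, then $b=0$, because the rows of $G'$ have norm at most $2$. Otherwise (5.3) gives $\eta\|z\|^2\ge2$. Put $u=k/\|z\|^2\ge1-4\eta$. Lemma 2.1(ii), (F3) and Lemma 2.2 yield

$$b\le\tfrac{10}9\,p\,e^{-(1-\eta)^2t^2u/2},\qquad s/2\ge\tfrac16e^{-4u/\eta}.$$

By (5.3), the bracket below is nonnegative and

$$u\Big[\frac{(1-\eta)^2t^2}2-\frac4\eta\Big]\ge\frac{(1-6\eta)t^2}2-\frac4\eta\ge\ln(7p).$$

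Hence $b\le s/2$. ■

**Theorem 5.2 (Sharp threshold)** *For every $\epsilon\in(0,1)$ there is $k_0$, depending only on $\epsilon$, such that the following hold for $k\ge k_0$ and $\beta\in(0,1/2]$.*

*(i) If $\lambda\ge(1+\epsilon)\dfrac k{2\ln k}$, then $M_\infty(\lambda)=1$.*

*(ii) If $2\le\lambda\le(1-\epsilon)\dfrac k{2\ln k}$, then*

$$\frac{\epsilon^3}{25000}\,\frac{k^2}\lambda\le\ln M_\infty(\lambda)\le6000\,\frac{k^2}\lambda .$$

Thus a small relative change in $\lambda$ takes the number of constraints from $1$ to $k^{\Omega(k)}$. The lower bound also applies to conjunctions of Kullback–Leibler robust constraints and mean-absolute deviation constraints, in any coordinate systems, since each of these is one ordinary constraint.

**Proof of Theorem 5.2.** Part (i) is Theorem 4.1, and the upper bound in (ii) is Proposition 4.1. For the lower bound, normalize a $\lambda$-reduction with $A=1$. Let $\eta=\epsilon/8$, and fix an integer $D$ with $D/(\sqrt D+2)^2>1-\eta$. Put $p=Dk$ and $t^2=(1-\eta)k/\lambda$. Then

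$$(1-6\eta)t^2\ge\frac{1-7\eta}{1-8\eta}\,2\ln k,$$

so Proposition 5.1 applies to every $(Q_j,\beta_j)$ when $k$ is large.

Let $G\sim\mathbb G$. Since $\gamma_{K_G}(G_i)\ge\|G_i\|^2/t$, the choice $V=G^T/\|G\|$ gives

$$\pi(K_G)\ge\frac{\sum_i\|G_i\|^4}{t^2\|G\|^2}\ge\frac{\|G\|_F^4}{p\,t^2\|G\|^2}.$$

As $k\to\infty$, we have $\|G\|_F^2/p\to1$ in probability, and $\Pr(\|G\|\le\sqrt D+2)\to1$ by (F3). For large $k$, therefore, $\pi(K_G)>(1-\eta)k/t^2=\lambda$ with probability at least $1/2$.

On this event, (b) shows that some constraint rejects $K_G$. The union bound gives $1/2\le M\exp(-\eta^3kt^2/40)$, so

$$\ln M\ge\frac{\eta^3(1-\eta)k^2}{40\lambda}-\ln2 .$$

For large $k$, this is at least $\epsilon^3k^2/(25000\lambda)$. ■

### 5.3 The threshold for joint linear constraints

Proposition 5.1 uses the acceptance of ellipsoids, which is not guaranteed on $\mathcal C_m$. We replace them by polyhedra with $O(k)$ rows, and give the rows of the rejected polyhedron a common random component. In the next statement, $p=k+1$, the rows of $G$ are $G_0,\dots,G_k$, and

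$$t=20\sqrt{\ln k},\qquad L_G=\{z:\ G_0^Tz+G_i^Tz/t\le1,\ i=1,\dots,k\}.$$

**Proposition 5.2** *Let $10^5\le A\le k$. Let $Q$ be a probability measure with $Q(H^c)\le\alpha$ for all $H\in\mathcal C_{503k}$ satisfying $\pi(H)\le A$. Then*

$$\mathbb G\{G:Q(L_G^c)>\alpha\}<\exp(-\sqrt{Ak}/320000).$$

**Proof.** Suppose not. Apply Lemma 2.1 with $\delta=\omega\sqrt{A/(4k)}\le1$, where $\omega=1/4000$. Write $q(z)=\Pr(z\notin L_G)$. We construct a random $F\in\mathcal C_{503k}$ with $\pi(F)\le A$ that satisfies (5.2) for $K=L_G$.

*Step 1: a box on which $q\le4/5$.* The matrix $\bar Y=\mathbb E\Delta^T\Delta$ has trace at most $\delta$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for its eigenvalues above $\omega/k$, so that $r\le\min\{k,\delta k/\omega\}$. Put

$$B=\{z:\ |u_j^Tz|\le\sqrt{\omega/\delta},\ j=1,\dots,r\}.$$

By (4.1), $\pi(B)\le2r\delta/\omega\le A/2$.

Fix $z\in B$ and let $R=\|z\|/\sqrt k$. Then $\mathbb E\|\Delta z\|^2=z^T\bar Yz\le\omega(1+R^2)$. Hence $\|\Delta z\|\le(1+R)/20$ with probability at least $9/10$. Consider also the event

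$$(G_0')^Tz\le-R/5,\qquad \max_{i\ge1}\,(G_i')^Tz\le tR/10.$$

If $G'$ had law $\mathbb G$, this event would have probability at least $0.42-ke^{-t^2/200}\ge0.4$. By Lemma 2.1(ii), its actual probability is at least $1/3$. When both events occur, every $i\ge1$ satisfies

$$G_0^Tz+G_i^Tz/t\le-R/5+R/10+2\|\Delta z\|\le1/10.$$

Thus $q(z)\le1-(1/3-1/10)\le4/5$.

*Step 2: a polyhedron that excludes $z$ with probability at least $q(z)/165$.* Let

$$F_1=\{z:\ G_0^Tz\le1/3,\ \ \Delta_i^Tz\le1/3\ (i=1,\dots,k),\ \ |\theta^Tz|\le1\}.$$

It has $k+3$ rows. Since $\|G_0\|\le3$ and $\|\Delta\|_F\le1$, (4.1) gives $\pi(F_1)\le81+9+2=92$.

Fix $z$, and put $b=\Pr(\max_{i\ge1}(G_i')^Tz>t/3)$ and $s=\Pr(|\theta^Tz|>1)$. Splitting $G_i=G_i'+\Delta_i$ shows that

$$q(z)\le\Pr(z\notin F_1)+b,\qquad\text{while}\qquad s\le\Pr(z\notin F_1).$$

If $\|z\|\le t/6$, then $b=0$. Otherwise Lemma 2.2 gives $s\ge e^{-4u}/3$, where $u=k/\|z\|^2$. For $u\le1$ we get $b\le1\le164s$. For $u>1$, Lemma 2.1(ii) and (F3) give

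$$b\le\tfrac{10}9\,k\,e^{-t^2u/18}\le\tfrac{10}9\,k^{1-22u}\le4s.$$

In every case, $\Pr(z\notin F_1)\ge q(z)/165$.

*Step 3: amplification.* Let $F$ be the intersection of $B$ with $500$ independent copies of $F_1$. It has at most $2k+500(k+3)\le503k$ rows, and $\pi(F)\le A/2+46000\le A$.

Points outside $B$ are excluded from $F$ surely. For $z\in B$, we have $q(z)\le4/5$, and so

$$\Pr(z\in F)\le(1-q(z)/165)^{500}\le e^{-3q(z)}\le1-q(z).$$

This proves (5.2), and gives the desired contradiction. ■

**Theorem 5.3 (Threshold for joint linear constraints)** *There are absolute constants $c>0$ and $n_1$ with the following property. If $n=\min\{k,m\}\ge n_1$, $\beta\in(0,1/2]$ and $1\le\lambda\le cn/\ln n$, then*

$$\ln M_m(\lambda)\ge\frac{c\,n}{\sqrt{\lambda\ln n}}.$$

*On the other hand, for each $\epsilon>0$ and all sufficiently large $n$, we have $M_m(\lambda)=1$ whenever $\lambda\ge(1+\epsilon)n/(2\ln n)$.*

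**Proof.** The second assertion is Theorem 4.1. For the first, put $k'=\lfloor n/503\rfloor$. A cylinder $H\times\mathbb R^{k-k'}$ has the same robust risk as $H$ has in dimension $k'$. Taking marginals therefore turns a $\lambda$-reduction on $\mathcal C_m$ into one on $\mathcal C_{503k'}$ in $\mathbb R^{k'}$. We work in this dimension and write $k$ for $k'$.

Let $G\sim\mathbb G$. With probability tending to one,

$$\|G\|\le3,\qquad \min_i\|G_i\|^2\ge3/4,\qquad \max_{i\ge1}|G_0^TG_i|\le1/(4t).$$

These bounds follow from (F3) and the concentration of $\chi^2$ variables, the last maximum being of order $\sqrt{\ln k/k}$. On this event, $\gamma_{L_G}(G_i)\ge1/(2t)$ for all $i\ge1$. The choice $V=G^T/\|G\|$ then gives

$$\pi(L_G)\ge\frac k{36t^2}=\frac k{14400\ln k}.$$

Normalize the reduction with $A=k/(30000\,\lambda\ln k)$. If $c$ is small enough, then $10^5\le A\le k$. For large $n$, (b) shows that $L_G$ is rejected by some constraint with probability at least $1/2$. By (a), Proposition 5.2 applies to each constraint. The union bound gives

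$$\ln M\ge\sqrt{Ak}/320000-\ln2,$$

which is the claimed estimate after decreasing $c$ and increasing $n_1$. ■

**Remark 5.1** Theorem 5.3 determines the order of the threshold for linear constraints. It does not determine the leading constant, or the order of $\ln M_m(\lambda)$ below the threshold. All our lower bounds concern systems chosen independently of $g$; for a given polyhedron, the robust risk can still be computed by semidefinite programming [21]. Finally, the results of Sections 4 and 5 also hold for the Chebyshev ambiguity set, in which the covariance is only bounded above by $\Sigma$. Indeed, Lemma 4.1 and the statement about cylinders remain valid for that set, and the proofs use no other property of $\mathcal P$.

## References

[1] F. Barthe, An extremal property of the mean width of the simplex, *Math. Ann.*, 310: 685-693, 1998.

[2] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, 41: 1704-1721, 2012.

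[3] G. Calafiore and L. El Ghaoui, On distributionally robust chance-constrained linear programs, *J. Optim. Theory Appl.*, 130: 1-22, 2006.

[4] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 317-366, 2001.

[5] A. Dvoretzky and C. A. Rogers, Absolute and unconditional convergence in normed linear spaces, *Proc. Nat. Acad. Sci. USA*, 36: 192-197, 1950.

[6] L. El Ghaoui, M. Oks and F. Oustry, Worst-case value-at-risk and robust portfolio optimization: a conic programming approach, *Oper. Res.*, 51: 543-556, 2003.

[7] S. Guo, H. Xu and L. Zhang, Stability analysis for mathematical programs with distributionally robust chance constraint, Preprint, September 24, 2015.

[8] G. A. Hanasusanto, V. Roitch, D. Kuhn and W. Wiesemann, Ambiguous joint chance constraints under mean and dispersion information, *Oper. Res.*, 65: 751-767, 2017.

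[9] M. Heinlein, T. Alamo and S. Lucia, On the risk levels of distributionally robust chance constrained problems, Preprint, arXiv:2409.01177, 2024.

[10] Z. Hu and L. J. Hong, Kullback-Leibler divergence constrained distributionally robust optimization, *Optim. Online*, 2013.

[11] R. Jiang and Y. Guan, Data-driven chance constrained stochastic program, *Math. Program.*, 158: 291-327, 2016.

[12] A. W. Marshall and I. Olkin, Multivariate Chebyshev inequalities, *Ann. Math. Statist.*, 31: 1001-1014, 1960.

[13] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, 32: 445-446, 1986.

[14] A. Nemirovski and A. Shapiro, Convex approximations of chance constrained programs, *SIAM J. Optim.*, 17: 969-996, 2006.

[15] K. Postek, A. Ben-Tal, D. den Hertog and B. Melenberg, Robust optimization with ambiguous stochastic constraints under mean and dispersion information, *Oper. Res.*, 66: 814-833, 2018.

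[16] E. Roos, R. Brekelmans, W. van Eekelen, D. den Hertog and J. S. H. van Leeuwaarden, Tight tail probability bounds for distribution-free decision making, *European J. Oper. Res.*, 299: 931-944, 2022.

[17] G. Schechtman and M. Schmuckenschläger, A concentration inequality for harmonic measures on the sphere, in *Geometric Aspects of Functional Analysis*, Birkhäuser, 255-273, 1995.

[18] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.*, 6: 587-600, 1996.

[19] A. D. Taylor and W. S. Zwicker, *Simple Games: Desirability Relations, Trading, Pseudoweightings*, Princeton University Press, 1999.

[20] N. Tomczak-Jaegermann, Computing 2-summing norm with few vectors, *Ark. Mat.*, 17: 273-277, 1979.

[21] L. Vandenberghe, S. Boyd and K. Comanor, Generalized Chebyshev bounds via semidefinite programming, *SIAM Rev.*, 49: 52-64, 2007.

[22] S. Zymler, D. Kuhn and B. Rustem, Distributionally robust joint chance constraints with second-order moment information, *Math. Program.*, 137: 167-198, 2013.
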